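# Neural-PI Control of Strictly Equilibrium-Independent Passive Systems: Short Proofs of Corrected Local Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the neural proportional-integral (PI) controllers of Cui, Jiang, Zhang and Shi, whose two terms are gradients of strictly convex networks. Their main theorem asserts that, for a strictly equilibrium-independent passive plant, a feasible equilibrium is locally asymptotically stable. This is false as stated: a damped spring is a counterexample for every controller in the class. Under the same hypotheses, we prove Lyapunov stability and local output tracking. We also prove that asymptotic stability holds exactly when the plant meets a detectability condition. One energy inequality and one limit give all three guarantees. For their universal approximation theorem, we replace the comparison with ReLU networks by an exact telescoping identity. The resulting theorem covers nonnegative continuous convex functions on compact convex sets, and the sign condition is necessary for their architecture.

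## 1 Introduction

A learned controller is easier to trust when its guarantees follow from its architecture and survive any training procedure. Cui et al. [1] pursue this goal for plants with multiple inputs and outputs that are equilibrium-independent passive (EIP) [3]. They take the proportional and integral terms to be gradients of strictly convex neural networks (SCNNs). Their main result, Theorem 2 of [1], claims local asymptotic stability and output tracking. Their Theorem 1 claims universal approximation.

The stability proof in [1] finds an energy $V$ with $\dot V\le-\rho\|y-\bar y\|^2$ and then asserts that $\dot V$ vanishes only at the equilibrium. The inequality does not imply this, because the output can equal its setpoint at other states. The closest valid argument we know is in the companion paper [2]. It proves output convergence for coordinatewise controllers through three lemmas and Barbalat's lemma. Its conclusion is not merely local, but it assumes strong monotonicity and radially unbounded storage functions. For linear PI control of passive systems, see Jayawardhana et al. [4]. The link between detectability and asymptotic stability is classical for static feedback [6, 7].

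The approximation proof in [1] starts from a universality theorem for input convex ReLU networks [8, 9]. It bounds the difference between softplus and ReLU and propagates this error through the layers. Huang et al. [10] and, recently, Park and Kim [11] also treat softplus as an approximation of ReLU. We therefore ask: *which of these guarantees are true, and how little is needed to prove them?*

**Contributions.** The main theorem of [1] cannot be proved as printed, because it is false. We identify exactly when its conclusion holds and prove the corrected statement without using any lemma of [1]. Our theorem numbers match theirs.

1) For strictly EIP plants with a feasible equilibrium, Theorem 2 gives stability and local output tracking with no added hypothesis. It also shows that asymptotic stability is equivalent to a detectability condition on the plant alone. The proof needs no quadratic lower bounds or Lipschitz assumptions, and one limit handles both output and state convergence.

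2) Proposition 1 is a two-state counterexample to the printed statement. Proposition 2 shows that asymptotic stability also fails in both applications of [1], although nearby trajectories converge to some equilibrium with the correct output.

3) Theorem 1 gives universal approximation of nonnegative continuous convex functions on compact convex sets. We evaluate a softplus network in closed form, which removes the ReLU theorem, the activation lemma and the error propagation.

The energy function in Theorem 2 is the one in [1]. The limit argument is the idea behind the Krasovskii–LaSalle principle [5], written out in full. The gain there is economy and sharp hypotheses, and we claim no new Lyapunov method.

In Theorem 1, the wiring is that of the ReLU chain in [9, 11], and approximation by log-sum-exp functions is due to Calafiore et al. [12]. The relation between softplus and a two-term log-sum-exp is well known. Our shortcut is to observe that the softplus chain computes a log-sum-exp function exactly.

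## 2 Background and Preliminaries

The plant is
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
where $x$ lies in an open subset of $\mathbb R^n$, $u,y\in\mathbb R^m$, and $f,h$ are continuous. Solutions need not be unique, and our statements apply to all maximal solutions.

**Definition 1 (Stability).** An equilibrium $w^*$ is *stable* if, for each neighborhood of $w^*$, all solutions starting sufficiently near $w^*$ exist and remain in that neighborhood for all $t\ge0$. It is *asymptotically stable* if, in addition, all solutions starting sufficiently near $w^*$ converge to it.

**Definition 2 (Output tracking).** A solution *tracks* the setpoint $\bar y$ if $y(t)\to\bar y$ as $t\to\infty$.

A differentiable strictly convex function lies strictly above its tangent planes:
$$g(z')>g(z)+\nabla g(z)^\top(z'-z)\qquad(z'\ne z).\tag{2}$$
Adding the same inequality with $z,z'$ exchanged gives $(\nabla g(z')-\nabla g(z))^\top(z'-z)>0$. Thus $\nabla g$ is strictly monotone, and in particular injective.

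## 3 Problem Statement

### 3.1 Passivity and the control law

We keep the assumption of [1].

**Assumption 1 (Strict EIP).** There is a nonempty set $\mathcal U^*\subset\mathbb R^m$ such that each $u^*\in\mathcal U^*$ has a unique $x^*$ with $f(x^*,u^*)=0$. For each such pair there are $\rho>0$ and a $C^1$ function $S$, defined near $x^*$, zero at $x^*$ and positive elsewhere, such that along (1)
$$\dot S\le-\rho\|y-y^*\|^2+(y-y^*)^\top(u-u^*),\qquad y^*=h(x^*).\tag{3}$$

**Neural-PI controller.** Let $g_P,g_I:\mathbb R^m\to\mathbb R$ be $C^1$ and strictly convex, and put $p=\nabla g_P$ and $r=\nabla g_I$. The control law is
$$u=p(e)+r(s),\qquad \dot s=e,\qquad e=\bar y-y.\tag{4}$$
This covers single SCNNs and the strictly convex sums of networks that [1] uses for communication constraints.

The closed-loop state is $w=(x,s)$. At an equilibrium $w^*=(x^*,s^*)$, the equation $\dot s=0$ gives
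$$y^*=\bar y,\qquad u^*=p(0)+r(s^*).$$
We call the equilibrium *feasible* if $u^*\in\mathcal U^*$. Theorem 2 of [1] asserts that Assumption 1 makes a feasible equilibrium asymptotically stable.

### 3.2 What passivity leaves undetermined

**Proposition 1 (Counterexample).** *The plant*
$$\dot x_1=x_2,\qquad \dot x_2=-x_1-x_2+u,\qquad y=x_2$$
*satisfies Assumption 1. For $\bar y=0$ and any controller (4), feasible equilibria exist and none is asymptotically stable. There are initial states arbitrarily close to $w^*$, with $s(0)=s^*$, for which even $x(t)\to x^*$ fails.*

*Proof.* Each $u^*\in\mathbb R$ has the unique rest point $x^*=(u^*,0)$. The function $S=\frac12\|x-x^*\|^2$ satisfies $\dot S=-y^2+y(u-u^*)$. So Assumption 1 holds, and every $s^*\in\mathbb R$ gives a feasible equilibrium.

Start from $x(0)=x^*+(a,0)$ and $s(0)=s^*$, with $a\ne0$. The sum $x_1+s$ is conserved. If $x(t)\to x^*$, then $s(t)\to s^*+a$, and hence $\dot x_2\to r(s^*+a)-r(s^*)\ne0$. This contradicts $x_2\to0$. ∎

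Convergence to the *set* of equilibria can fail as well. Append the oscillator $\dot x_3=x_4$, $\dot x_4=-x_3$ and add $\frac12(x_3^2+x_4^2)$ to $S$. Assumption 1 still holds, and the oscillation never decays.

In both examples, a deviation persists without appearing in the output. The following condition excludes this.

**Definition 3 (Detectability).** The plant is *detectable at $(x^*,u^*)$* if this pair has a neighborhood $N$ with the following property. Whenever a constant input $v$ and a solution of $\dot x=f(x,v)$ satisfy $(x(t),v)\in N$ and $h(x(t))=h(x^*)$ for all $t\ge0$, we have $v=u^*$ and $x(t)\to x^*$.

## 4 Strictly Convex Neural Networks

The architecture of [1] is
$$o_0=0,\qquad o_{l+1}=\sigma_\beta\big(W^{(o)}_lo_l+W^{(z)}_lz+b_l\big)\quad(0\le l<k),\qquad g(z)=o_k.\tag{5}$$
Here $\sigma_\beta(t)=\beta^{-1}\log(1+e^{\beta t})$ with $\beta>0$, and $W_1^{(o)},\dots,W_{k-1}^{(o)}$ have positive entries.

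Two details need care. First, positive weights alone do not ensure strict convexity, since $g$ is constant when all $W_l^{(z)}$ vanish. We reserve the name SCNN for networks that are strictly convex, and we verify this for the network we construct. Second, the last activation makes $g$ positive. A target with a negative value therefore cannot be approximated arbitrarily well, a restriction omitted from Theorem 1 of [1].

**Theorem 1 (Universal approximation).** *Let $\mathcal Z\subset\mathbb R^m$ be compact and convex, and let $q:\mathcal Z\to[0,\infty)$ be continuous and convex. For every $\epsilon>0$ there is a network (5), with one neuron per layer and strictly convex on $\mathbb R^m$, such that $|g-q|<\epsilon$ on $\mathcal Z$.*

A target of arbitrary sign is covered after adding a constant, which does not change its gradient. The Lipschitz and strict convexity assumptions placed on $q$ in [1] are unnecessary.

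Appendix A.1 contains the proof. The idea is that $e^{\beta\sigma_\beta(t)}=1+e^{\beta t}$, so each layer can add one term to a sum of exponentials. A chain of layers then computes $\beta^{-1}\log\sum_l e^{\beta\ell_l}$, where we take the $\ell_l$ to be affine minorants of $q$.

## 5 End-to-End Guarantees

**Theorem 2 (Stability and output tracking).** *Let Assumption 1 hold, and let $w^*=(x^*,s^*)$ be a feasible equilibrium of the plant (1) under a controller (4). Then:*

*(a) $w^*$ is stable.*

*(b) Every solution starting sufficiently near $w^*$ tracks $\bar y=y^*$.*

*(c) $w^*$ is asymptotically stable if and only if the plant is detectable at $(x^*,u^*)$.*

Appendix A.2 contains the proof, which runs as follows. The total energy of plant and integrator decreases, so nearby solutions are trapped. A limit of time shifts of a trapped solution has constant energy and therefore zero tracking error. This gives (b). Zero error also freezes the integrator, so the limit is a motion of the kind described in Definition 3. Conversely, every such motion near the equilibrium occurs in closed loop for a suitable value of $s$. This gives (c).

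**Remark 1.** Definition 3 does not involve $p$ or $r$. Among the controllers (4) that realize a given feasible operating point $(x^*,u^*)$, either all are asymptotically stabilizing or none is. The corrected guarantee is thus independent of training, provided the equilibrium remains feasible.

**Remark 2.** Detectability holds, for example, if $h$ is injective near $x^*$ and $u^*$ is an isolated zero of $f(x^*,\cdot)$.

## 6 Case Studies

The vehicle platoon and the power network of [1] both have the form
$$\dot\delta=\Gamma y,\qquad M\dot y=-Dy+c+u-\nabla U(\delta),\qquad\delta\in\mathcal H.\tag{6}$$
Here $m\ge2$, the matrices $M,D$ are positive diagonal, and $c$ is constant. The matrix $\Gamma$ is the orthogonal projection onto $\mathbf 1^\perp$. The set $\mathcal H$ is convex and open in $\mathbf 1^\perp$. The function $U$ is smooth and strictly convex on $\mathcal H$, with gradient in $\mathbf 1^\perp$. Below, $E$ is the incidence matrix of a connected graph.

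**Vehicle platooning.** Take $U(\delta)=\frac12\sum_jd_j[E^\top\delta]_j^2$ with $d_j>0$, and $\mathcal H=\mathbf 1^\perp$.

**Power system frequency control.** Take $U(\delta)=-\sum_jb_j\cos[E^\top\delta]_j$ with $b_j>0$. The set $\mathcal H$ is defined by $|[E^\top\delta]_j|<\pi/2$ for all $j$.

**Proposition 2.** *Let $w^*$ be an equilibrium of (6) under any controller (4). It is stable but not asymptotically stable. Every solution starting sufficiently near $w^*$ converges to some equilibrium with output $\bar y$.*

The proof is in Appendix A.3. The conclusion agrees with the simulations in [1], which show velocities and frequencies reaching their setpoints.

## 7 Conclusions

For strictly EIP plants, Neural-PI control gives stability and output tracking near every feasible equilibrium. The asymptotic stability claimed in [1] holds exactly under detectability. Approximation of nonnegative continuous convex functions on compact convex sets follows from an explicit formula for a chain of softplus units. The control results are local, assume that a feasible equilibrium exists, and give no convergence rate.

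## A Proofs

### A.1 Proof of Theorem 1

**The identity.** Given affine functions $\ell_0,\dots,\ell_k$ with $\ell_k=0$, set
$$o_0=0,\qquad o_{l+1}=\sigma_\beta(o_l+\ell_l-\ell_{l+1}),\qquad g=o_k.$$
This is a network (5) whose weights between neurons all equal $1$. By the definition of $\sigma_\beta$,
$$e^{\beta(o_{l+1}+\ell_{l+1})}=e^{\beta(o_l+\ell_l)}+e^{\beta\ell_{l+1}}.$$
Telescoping gives
$$e^{\beta g}=\sum_{l=0}^ke^{\beta\ell_l}.\tag{7}$$

**Approximation.** For $z_0\in\mathcal Z$, strictly separate $(z_0,q(z_0)-\epsilon)$ from the closed convex epigraph of $q$. The separating hyperplane is not vertical, because $(z_0,q(z_0))$ lies on its other side. It is therefore the graph of an affine $\ell$ with $\ell\le q$ on $\mathcal Z$ and $\ell>q-\epsilon$ near $z_0$. By compactness, finitely many such functions have maximum greater than $q-\epsilon$ on all of $\mathcal Z$.

Append to this list the functions $z_i-C$ for $1\le i\le m$, with $C$ so large that they are negative on $\mathcal Z$. End the list with $\ell_k=0$. Since $q\ge0$, every listed function is at most $q$ on $\mathcal Z$. By (7),
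$$q-\epsilon<\max_l\ell_l\le g\le q+\frac{\log(k+1)}{\beta}\qquad\text{on }\mathcal Z.$$
Any $\beta>\log(k+1)/\epsilon$ gives $|g-q|<\epsilon$.

**Strict convexity.** For $0<\lambda<1$, Hölder's inequality applied to (7) gives
$$g(\lambda z+(1-\lambda)z')\le\lambda g(z)+(1-\lambda)g(z').$$
Equality requires $\ell_l(z)-\ell_l(z')$ to be independent of $l$. Since $\ell_k=0$, the common value is zero, and the functions $z_i-C$ then force $z=z'$. ∎

### A.2 Proof of Theorem 2

**Stability.** Put
$$B(s)=g_I(s)-g_I(s^*)-r(s^*)^\top(s-s^*),\qquad V(w)=S(x)+B(s).$$
By (2), $V$ vanishes at $w^*$ and is positive elsewhere. We have $y-y^*=-e$, $\dot s=e$ and $u-u^*=p(e)-p(0)+\nabla B(s)$. When $\dot B=e^\top\nabla B(s)$ is added to (3), the terms containing $\nabla B$ cancel. By monotonicity of $p$,
$$\dot V\le-\rho\|e\|^2-e^\top\big(p(e)-p(0)\big)\le-\rho\|e\|^2.\tag{8}$$

Let $K$ be any sufficiently small closed ball centered at $w^*$. A solution starting near enough to $w^*$ has $V(w(0))<\min_{\partial K}V$. By (8) it never reaches $\partial K$, so it exists for all $t\ge0$ and stays in $K$. This proves (a).

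**Tracking.** Along such a solution, $V$ decreases to a limit $V_\infty$. Take any sequence $t_j\to\infty$. The shifts $w(t_j+\cdot)$ lie in $K$ and have a common Lipschitz constant, because the vector field is bounded on $K$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to some $\hat w=(\hat x,\hat s):[0,\infty)\to K$. Passing to the limit in the integral form of the differential equation shows that $\hat w$ is a closed-loop solution.

For every $t$ we have $V(\hat w(t))=\lim_jV(w(t_j+t))=V_\infty$. Applying (8) to $\hat w$ therefore gives
$$h(\hat x(t))=\bar y\qquad\text{for all }t\ge0.\tag{9}$$
At $t=0$ this says that $y(t_j)\to\bar y$ along the subsequence. The sequence $t_j$ was arbitrary, so (b) follows.

**Detectability is sufficient.** Choose $K$ so small that $(x,p(0)+r(s))\in N$ for all $(x,s)\in K$. By (9), $\hat s$ is constant, and so is the input $v=p(0)+r(\hat s)$ that drives $\hat x$. Detectability gives $\hat x(t)\to x^*$ and $v=u^*$. Since $r$ is injective, $\hat s=s^*$. Hence $V_\infty=\lim_tV(\hat w(t))=0$. The only zero of $V$ in the compact set $K$ is $w^*$, so $w(t)\to w^*$.

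**Detectability is necessary.** Suppose that, for some $a>0$, every solution with $\|x(0)-x^*\|\le a$ and $\|s(0)-s^*\|\le a$ converges to $w^*$. Let $b>0$ be the minimum of $B$ on the sphere $\|s-s^*\|=a$, and put
$$N=\{(x,v):\|x-x^*\|<a,\ \|v-u^*\|<b/a\}.$$
Take $x(\cdot)$ and $v$ as in Definition 3. The function $B(s)-(v-u^*)^\top(s-s^*)$ is zero at $s^*$ and positive on that sphere. Its minimum over the enclosed ball is therefore attained at an interior point $s_v$. The gradient vanishes there, which means $p(0)+r(s_v)=v$.

Since $h(x(t))\equiv\bar y$, the pair $(x(t),s_v)$ is a closed-loop solution, and by the choice of $a$ it converges to $w^*$. Thus $x(t)\to x^*$ and $s_v=s^*$, so $v=u^*$. This proves (c). ∎

### A.3 Proof of Proposition 2

At any rest point $(\delta^*,y^*)$ of (6) with input $u^*$, take
$$S=\tfrac12(y-y^*)^\top M(y-y^*)+U(\delta)-U(\delta^*)-\nabla U(\delta^*)^\top(\delta-\delta^*).$$
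This is the storage function used for the power network in [1], and it is positive definite by (2). Using $\Gamma y^*=0$ and $\Gamma\nabla U=\nabla U$, we obtain
$$\dot S=-(y-y^*)^\top D(y-y^*)+(y-y^*)^\top(u-u^*).$$
At any rest point with the same input, $\dot S=0$ forces $y=y^*$. Then (6) gives $\nabla U(\delta)=\nabla U(\delta^*)$, so $\delta=\delta^*$. Hence Assumption 1 holds with $\mathcal U^*$ the set of all equilibrium inputs. By Theorem 2(a), every closed-loop equilibrium is stable.

Now fix the closed-loop equilibrium $w^*$, so that $\Gamma\bar y=0$. For each $\delta\ne\delta^*$ near $\delta^*$ in $\mathcal H$, the state $(\delta,\bar y)$ is at rest under the input $v=u^*+\nabla U(\delta)-\nabla U(\delta^*)$. These pairs come arbitrarily close to $(x^*,u^*)$, so detectability fails. By Theorem 2(c), $w^*$ is not asymptotically stable.

Finally, let $w$ start sufficiently near $w^*$, and let $\hat w$ be a limit of its shifts as in A.2. By (9), its output is identically $\bar y$, so $\dot\delta=0$ and $\dot s=0$ along $\hat w$. Thus $\hat w$ is an equilibrium, and it is stable by the first paragraph. We finish with a standard observation from semistability theory [13]. The solution $w$ comes arbitrarily close to $\hat w$, and stability keeps it close from then on. Therefore $w(t)\to\hat w$. ∎
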